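# On the optimal Hölder exponent and the uniqueness threshold for quasimonotone, strongly pseudomonotone vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric generalized vector quasi-equilibrium problems whose objective map is $\gamma$-Hölder continuous, quasimonotone and strongly pseudomonotone of order $\beta=\sigma\gamma$, $\sigma\ge1$. When the constraints depend $\alpha$-Hölder continuously, $\alpha\le 1$, on a parameter in a convex set, we improve the exponent $\alpha/\sigma$ in the known stability theorem to $\alpha/(\alpha+\sigma(1-\alpha))$. We then consider single-valued problems on compact connected sets, with a closed-valued constraint map that is a contraction in the state. There the known requirement $\sigma=1$ for uniqueness and Hölder continuity can be relaxed to $\sigma\le n/(n-1)$ in $\mathbb R^n$, $n\ge2$, and to $\beta\le1+\gamma$ for quasi-optimization in any metric space. For $\gamma\le1$, examples show that the exponent and both thresholds are optimal.

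**Keywords:** parametric generalized vector quasi-equilibrium problem; solution mapping; optimal Hölder exponent; uniqueness; nonlinear scalarization

## 1 Introduction

In a quasi-equilibrium problem the feasible set depends on the unknown, so uniqueness and stability both depend on how quickly this set moves. Hölder estimates were proved by Yen [1] for variational inequalities, and by Bianchi and Pini [2] and Mansour and Riahi [3] for equilibrium problems. Anh and Khanh [4, 5] treated quasi-equilibrium problems in metric spaces. Anh, Kruger and Thao [6] studied Hölder calmness.

Vector problems are often handled by scalarization. Li and Li [7], Hu [8] and Peng [9] used linear functionals. Chen [10] used the Gerstewitz function under three kinds of monotonicity, and Wangkeeree and Preechasilp [11] extended those three theorems to set-valued objective maps.

The results of [11] have the following form. Let the constraint map $K(x,\lambda)$ be $l_1\cdot\alpha_1$-Hölder in $x$ and $l_2\cdot\alpha_2$-Hölder in $\lambda$. Let the objective map $F(x,y,\mu)$ be $m_1\cdot\gamma_1$-Hölder in $\mu$ and $m_2\cdot\gamma_2$-Hölder in $y$, and let it satisfy a monotonicity condition with constant $h$ and order $\beta$. Put $\sigma=\beta/\gamma_2$, and let $L$ be the Lipschitz constant of the scalarization. If solutions exist and
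$$\alpha_1=\sigma,\qquad h>2m_2Ll_1^{\gamma_2},\tag{1}$$
then they are unique and
$$d\big(x(\lambda,\mu),x(\lambda',\mu')\big)\le c\,d(\lambda,\lambda')^{\alpha_2/\sigma}+c\,d(\mu,\mu')^{\gamma_1/\beta}.\tag{2}$$
(The statement in [11] has $l_1^{\gamma_1}$ in (1), but the proof uses $l_1^{\gamma_2}$.) Both (1) and (2) come from one direct comparison of two solutions. This suggests the following question.

**Question.** Can the exponents in (2) be increased and the balance condition $\alpha_1=\sigma$ be relaxed, and by exactly how much?

We answer it for strongly pseudomonotone and quasimonotone maps. This is the setting of [10, Theorem 3.2] and [11, Theorem 3.8], and it contains the quasi-optimization result [11, Theorem 4.7]. To our knowledge, no better exponent or weaker balance condition was known under these hypotheses. Let $\lambda$ range over a convex set and $\mu$ over a connected set, and let $\alpha_2\le1\le\sigma$.

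1. Under (1), the solution does not depend on $\mu$, and its exponent in $\lambda$ is
$$\theta=\frac{\alpha_2}{\alpha_2+\sigma(1-\alpha_2)}\tag{3}$$
(Theorem 3.2). This exceeds $\alpha_2/\sigma$ whenever $\sigma>1$. For $\alpha_2=1$ the solution is Lipschitz, whatever $\sigma$ is.

2. Let the state space be a compact connected subset of $\mathbb R^n$, $n\ge2$. Let $F$ be single-valued and zero on the diagonal, and let $K$ have closed values. Then existence, uniqueness and the exponent $\theta$ hold without (1) in two cases: $\alpha_1>1$; or $\alpha_1=1$, $l_1<1$ and $\sigma\le n/(n-1)$ (Theorem 3.6). For quasi-optimization on any compact connected metric space, the last condition becomes $\beta\le1+\gamma_2$ (Theorem 4.2).

3. For $\gamma_2\le1$, the exponent $\theta$ and both thresholds are optimal (Theorems 3.8, 3.9 and 4.3). Above the thresholds there can be two solutions, however small $l_1>0$ is.

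Thus, for quasi-optimization with Lipschitz data on a compact connected space, (1) allows only $\beta=1$, whereas the exact range is $1\le\beta\le2$.

The quasimonotonicity used in [10, 11] is a strong hypothesis. In the setting of item 2 it orders the state space linearly, so that space is an arc, possibly nonrectifiable. It cannot be dropped. Under strong monotonicity alone, the exponent $\alpha_2/\sigma$ is optimal, and for every $\sigma>1$ uniqueness can fail with contractive constraints (Example 3.11).

Our proofs move a feasible point through many small changes of the constraint. This device comes from the construction of Lipschitz selections by Hermes [12]. Hölder set-valued maps need not have continuous selections [13, 14], so we work with finite chains and optimize their mesh. The ordering argument in Lemma 3.4 goes back to Eilenberg [15] and Michael [16]. The lattice paths in Section 4 adapt Peano's construction [17].

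Section 2 collects the tools. Section 3 proves the estimates and their optimality. Section 4 treats quasi-variational inequalities and quasi-optimization.

## 2 Preliminaries

Throughout, $X$ is a metric space, $M$ is a connected metric space, and $\Lambda$ is a convex subset of a normed space. Let $Y\neq\{0\}$ be a normed space with closed unit ball $B_Y$, let $C\subset Y$ be a pointed closed convex cone, and fix $q\in\operatorname{int}C$. Set-valued maps have nonempty values. We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

The Gerstewitz function is $\xi_q(z)=\min\{t\in\mathbb R:z\in tq-C\}$.

**Lemma 2.1** ([18, Chapter 1], [10, Proposition 2.3]). *The function $\xi_q$ is sublinear and Lipschitz, with a constant $L>0$. For $z\in Y$ and $r\in\mathbb R$,*
$$\xi_q(z)<r\iff z\in rq-\operatorname{int}C,\qquad \xi_q(z)\le r\iff z\in rq-C.$$

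A problem is called *scalar* if $Y=\mathbb R$, $C=\mathbb R_+$ and $q=1$.

**Definition 2.2.** A map $G$ from a metric space to $2^Y$ is *$m\cdot\gamma$-Hölder* if $G(a)\subset G(b)+m\,d(a,b)^\gamma B_Y$ for all $a,b$.

**Definition 2.3.** A *$\rho$-chain* with $N$ steps is a sequence $u_0,\dots,u_N$ in $X$ with $d(u_{j-1},u_j)\le\rho$ for all $j$. Its *length* is $\sum_jd(u_{j-1},u_j)$. We denote by $\ell_\rho(u,v)$ the infimum of the lengths of $\rho$-chains from $u$ to $v$.

**Lemma 2.4.** *Give $\mathbb R^n$ any norm. Any two points of a connected set $A\subset\mathbb R^n$ of diameter at most $R$ are joined in $A$ by a $\rho$-chain with at most $c_n(1+R/\rho)^n$ steps.*

*Proof.* The points that can be reached from a given point form an open and closed subset of $A$, so a chain exists. In a chain with the fewest steps, the points of even index are more than $\rho$ apart. Comparing the volumes of balls gives the bound. ∎

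## 3 Main results

Let $K:X\times\Lambda\to2^X$ and $F:X\times X\times M\to2^Y$. The parametric generalized vector quasi-equilibrium problem is to find $x\in K(x,\lambda)$ such that
$$F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset\quad\text{for all }y\in K(x,\lambda).$$
Denote its solution set by $S(\lambda,\mu)$, and put
$$\psi(x,y,\mu)=\inf_{z\in F(x,y,\mu)}\xi_q(z)\in[-\infty,\infty).$$
By Lemma 2.1, a point $x\in K(x,\lambda)$ is a solution exactly when $\psi(x,\cdot,\mu)\ge0$ on $K(x,\lambda)$. We use the following hypotheses, where $l_1\ge0$ and all other constants are positive.

**(H1)** For all $(x,\lambda)$, $(x',\lambda')$ and $u\in K(x,\lambda)$, there is $u'\in K(x',\lambda')$ with
$$d(u,u')\le l_1d(x,x')^{\alpha_1}+l_2\|\lambda-\lambda'\|^{\alpha_2}.$$

**(H2)** Each $F(x,y,\cdot)$ is $m_1\cdot\gamma_1$-Hölder, and each $F(x,\cdot,\mu)$ is $m_2\cdot\gamma_2$-Hölder.

**(H3)** (Strong pseudomonotonicity.) If $x\ne y$ and $F(x,y,\mu)\not\subset-\operatorname{int}C$, then $z+h\,d(x,y)^\beta q\in-C$ for some $z\in F(y,x,\mu)$.

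**(H4)** (Quasimonotonicity.) If $x\neq y$ and $F(x,y,\mu)$ meets $-\operatorname{int}C$, then $F(y,x,\mu)\not\subset-\operatorname{int}C$.

These are conditions (i)–(iii), (B) and (C) of [11]. There they are stated on the set $E=\{x:x\in K(x,\lambda)\text{ for some }\lambda\}$, although the proof also applies (iii) at points of $K(x,\lambda)$. We impose them on a space $X$ that contains the values of $K$. In the examples of Theorems 3.8, 3.9 and 4.3, $E=X$.

Unless stated otherwise, $\alpha_2\le1$ and $\sigma=\beta/\gamma_2\ge1$. Then $\alpha_2/\sigma\le\theta\le\alpha_2$. Put
$$\kappa=\Big(\frac{h}{Lm_2}\Big)^{1/\gamma_2},\qquad\omega(\rho)=(\rho/\kappa)^{1/\sigma}.$$

Given pairs $(z_0,\lambda_0),\dots,(z_N,\lambda_N)$ and a point $u_0\in K(z_0,\lambda_0)$, repeated use of (H1) gives points $u_j\in K(z_j,\lambda_j)$ with
$$d(u_{j-1},u_j)\le l_1d(z_{j-1},z_j)^{\alpha_1}+l_2\|\lambda_{j-1}-\lambda_j\|^{\alpha_2}.$$
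We call $(u_j)$ a *lift* of the given sequence.

**Lemma 3.1.** *Assume* (H2)–(H4).

(a) *For $x\ne y$, either $\psi(x,y,\mu)\ge0$ for all $\mu$, or $\psi(x,y,\mu)\le-h\,d(x,y)^\beta$ for all $\mu$. In the first case we write $x\prec y$.*

(b) *The relations $x\prec y$ and $y\prec x$ cannot both hold.*

(c) *If $u\ne a$ and $\psi(a,u,\mu)<0\le\psi(a,v,\mu)$, then $d(a,u)\le\omega(d(u,v))$.*

*Proof.* (a) Suppose $\psi(x,y,\mu)<0$. By (H4), $F(y,x,\mu)\not\subset-\operatorname{int}C$. Applying (H3) to $(y,x)$ gives $\psi(x,y,\mu)\le-h\,d(x,y)^\beta$. So $\psi(x,y,\cdot)$ omits the interval $(-h\,d(x,y)^\beta,0)$. By (H2),
$$\psi(x,y,\mu')\le\psi(x,y,\mu)+Lm_1d(\mu,\mu')^{\gamma_1}\quad\text{for all }\mu,\mu'.$$
Hence each alternative holds on an open subset of $M$, and $M$ is connected.

(b) This follows from (H3).

(c) By (H2) and (a),
$$0\le\psi(a,v,\mu)\le\psi(a,u,\mu)+Lm_2d(u,v)^{\gamma_2}\le-h\,d(a,u)^\beta+Lm_2d(u,v)^{\gamma_2}.\qquad∎$$

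We first keep the balance condition and improve the conclusion.

**Theorem 3.2.** *Assume* (H1)–(H4), *$\alpha_1=\sigma$ and $h>m_2Ll_1^{\gamma_2}$. Suppose that all sets $S(\lambda,\mu)$ are nonempty. Then $S(\lambda,\mu)=\{x(\lambda)\}$ is a singleton independent of $\mu$, and there is a constant $c$ such that*
$$d\big(x(\lambda),x(\lambda')\big)\le c\,\|\lambda-\lambda'\|^\theta\quad\text{whenever }\|\lambda-\lambda'\|\le1.\tag{4}$$

*Proof.* The assumption on $h$ says that $l_1<\kappa$. Let $x\in S(\lambda,\mu)$ and $x'\in S(\lambda',\mu')$ be distinct, and put $\varepsilon=\|\lambda-\lambda'\|$. By Lemma 3.1(a), (b) and symmetry, we may assume $\psi(x',x,\mu')<0$.

*Step 1: A first estimate.* By (H1), some $v\in K(x',\lambda')$ satisfies $d(x,v)\le l_1d(x,x')^\sigma+l_2\varepsilon^{\alpha_2}$. Lemma 3.1(c) gives $\kappa\,d(x,x')^\sigma\le d(x,v)$. Therefore
$$(\kappa-l_1)\,d(x,x')^\sigma\le l_2\varepsilon^{\alpha_2}.\tag{5}$$
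This excludes $\varepsilon=0$, so the solution is unique and independent of $\mu$.

*Step 2: Subdivision.* Put $\lambda_j=\lambda+\frac jN(\lambda'-\lambda)$ for $0\le j\le N$. Lift the sequence $(x(\lambda_j),\lambda_j)$ from $u_0=x$. By (5), the lift is a $\rho$-chain with
$$\rho=l(\varepsilon/N)^{\alpha_2},\qquad l=\frac{\kappa l_2}{\kappa-l_1}.$$
Since $u_N\in K(x',\lambda')$, there is $i$ with $\psi(x',u_i,\mu')<0\le\psi(x',u_{i+1},\mu')$. Also $u_i\neq x'$, because $\psi(x',x',\mu')\ge0$. Lemma 3.1(c) gives $d(u_i,x')\le\omega(\rho)$, and so
$$d(x,x')\le lN^{1-\alpha_2}\varepsilon^{\alpha_2}+(l/\kappa)^{1/\sigma}(\varepsilon/N)^{\alpha_2/\sigma}.$$
For $\varepsilon\le1$, the number $\varepsilon^{1-\sigma\theta/\alpha_2}$ is at least $1$. Let $N$ be its ceiling. Since
$$1-\sigma\theta\,\frac{1-\alpha_2}{\alpha_2}=\theta,\tag{6}$$
both terms are $\lesssim\varepsilon^\theta$. ∎

**Remark 3.3.** The excluded case $\sigma<1$ is degenerate. Step 1 still shows that $x(\cdot)$ is continuous. Lemma 3.1(c) with $v=a=x'$ shows that distinct solutions are at least $\kappa^{1/(1-\sigma)}$ apart. Hence $x(\cdot)$ is constant.

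To relax the balance condition, we replace the solvability assumption by the following one.

**(H5)** $X$ is compact and connected, $K$ has closed values, and $F$ is single-valued with $F(x,x,\mu)=0$.

Write $x\preceq y$ if $x\prec y$ or $x=y$, and put $[a,b]=\{y:a\preceq y\preceq b\}$.

**Lemma 3.4.** *Under* (H1)–(H5), *$\preceq$ is a linear order with closed graph, and the following statements hold.*

(a) *For $a\preceq b$, the set $[a,b]$ is connected and lies in every connected set containing $a$ and $b$.*

(b) *If $u\preceq a\preceq v$, then $d(u,a)\le\omega(d(u,v))$.*

(c) *If $u_0,\dots,u_N$ is a $\rho$-chain and $u_0\preceq a\preceq u_N$, then some $u_j\in[u_0,a]$ satisfies $d(u_j,a)\le2\omega(\rho)$.*

(d) *The map $V(x,\lambda)=\min K(x,\lambda)$ is well defined and continuous. Moreover, $S(\lambda,\mu)=\{x:V(x,\lambda)=x\}\neq\emptyset$.*

*Proof.* Since $F$ is single-valued, (H4) makes any two points comparable. Also, $x\preceq y$ is equivalent to $\psi(x,y,\mu)\ge0$. By Lemma 3.1(a) and the continuity of $\psi(a,\cdot,\mu)$, the sets $U_a=\{y:a\prec y\}$ and $W_a=\{y:y\prec a\}$ are open. They partition $X\setminus\{a\}$.

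The map that sends $W_a$ to $a$ and fixes all other points is therefore continuous. So its image $U_a\cup\{a\}$ is connected. If $b\prec a$, this set omits $b$ and meets $U_b$, hence lies in $U_b$. This proves transitivity.

The set $[a,b]$ is the image of $X$ under the continuous map $y\mapsto\min\{\max\{y,a\},b\}$. A set containing $a$ and $b$ but omitting some $e\in[a,b]$ is split by $W_e$ and $U_e$. This proves (a). If $a\prec b$, then (a) gives $e$ with $a\prec e\prec b$. The neighborhood $W_e\times U_e$ of $(a,b)$ lies in the graph of $\prec$. So that graph is open, and the graph of $\preceq$ is closed.

Part (b) follows from Lemma 3.1(c).

In (c) we may assume $u_0\prec a$. Choose $i$ with $u_i\prec a\preceq u_{i+1}$, and let $u_j=\max\{u_0,u_i\}$. Both $u_j$ and $a$ lie in $[u_i,u_{i+1}]$. By (b), both are within $\omega(\rho)$ of $u_i$.

For (d), a nonempty compact set $A$ has a least element, because the nonempty compact sets $A\setminus U_a$, $a\in A$, are nested. Likewise it has a greatest element. So $V$ is well defined, and its fixed points are the solutions. If $V(x,\lambda)\preceq V(x',\lambda')$, apply (H1) to $u=V(x,\lambda)$ and then apply (b). This gives
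$$d\big(V(x,\lambda),V(x',\lambda')\big)\le\omega\big(l_1d(x,x')^{\alpha_1}+l_2\|\lambda-\lambda'\|^{\alpha_2}\big).$$
Finally, the closed sets $\{x:x\preceq V(x,\lambda)\}$ and $\{x:V(x,\lambda)\preceq x\}$ cover $X$. They contain $\min X$ and $\max X$, respectively, so they intersect. ∎

Property (b) is a Hölder version of Ahlfors' three-point condition [19]. The next proposition reduces uniqueness and stability to two properties of chains.

**Proposition 3.5.** *Assume* (H1)–(H5) *and*

(P1) *there are $c,D>0$ such that, for $0<\rho\le1$, any two points of $X$ are joined by a $\rho$-chain with at most $c\rho^{-D}$ steps.*

*Suppose either that $\alpha_1>1$, or that $\alpha_1=1$, $l_1<1$ and*

(P2) *there is $c$ such that $\ell_\rho(u,a)\le c$ whenever $0<\rho\le1$, $u\preceq a\preceq v$ and $d(u,v)\le\rho$.*

*Then $S(\lambda,\mu)=\{x(\lambda)\}$ for all $(\lambda,\mu)$, and* (4) *holds.*

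*Proof.* By Lemma 3.4(d), the solution sets are nonempty and independent of $\mu$. In Steps 1 and 2, we fix $\lambda$ and suppose that $x\prec x'$ are two solutions. All lifts start at $u_0=x$.

*Step 1: Uniqueness for $\alpha_1=1$.* Put $\ell(\rho)=\ell_\rho(x,x')$ for $0<\rho\le1$. This is finite by (P1). Lift a $\rho$-chain from $x$ to $x'$. The lift is a $\rho$-chain whose length is at most $l_1$ times the original length. It ends in $K(x',\lambda)$, so $u_i\prec x'\preceq u_{i+1}$ for some $i$.

Follow the lift as far as $u_i$, and join $u_i$ to $x'$ using (P2). Taking infima gives
$$\ell(\rho)\le l_1\ell(\rho)+c.$$
Hence $\ell_*:=\sup_\rho\ell(\rho)$ is finite.

Now fix $0<r\le1$, and let $\rho\le r$ be so small that $\omega(\rho)\le r$. By Lemma 3.4(b), the sequence $u_0,\dots,u_i,x'$ is an $r$-chain. Thus $\ell(r)\le l_1\ell_*+\omega(\rho)$. Let $\rho\to0$ and take the supremum over $r$. We get $\ell_*\le l_1\ell_*$, which contradicts $0<d(x,x')\le\ell_*<\infty$.

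*Step 2: Uniqueness for $\alpha_1>1$.* We claim that for each $k\ge0$ there is a constant $c_k$ with the following property. For all small $\rho$, some $c_k\rho^{\alpha_1^k}$-chain with at most $c\rho^{-D}$ steps joins $x$ to a point $z_k(\rho)$, and $z_k(\rho)\to x'$ as $\rho\to0$.

For $k=0$ this is (P1). Given the chain for $k$, its lift has steps $\lesssim\rho^{\alpha_1^{k+1}}$ and ends at or above $a=V(z_k(\rho),\lambda)$. By continuity $a\to x'$, so $x\prec a$ for small $\rho$. Stopping the lift at the point given by Lemma 3.4(c) proves the claim for $k+1$.

Choose $k$ with $\alpha_1^k>D$. Then $d(x,z_k(\rho))\le cc_k\rho^{\alpha_1^k-D}\to0$, so $x=x'$. This is a contradiction.

*Step 3: Shortening a chain.* The map $x(\cdot)$ has closed graph and $X$ is compact, so it is continuous. In both cases of the proposition, there are $l\in(0,1)$ and $\rho_*\in(0,1]$ such that $l_1s^{\alpha_1}\le ls$ for $0\le s\le\rho_*$.

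Let $\varepsilon=\|\lambda-\lambda'\|\le1$. By symmetry, we may assume $x:=x(\lambda)\prec x':=x(\lambda')$. By Lemma 3.4(a), every $z\in[x,x']$ equals $x(\lambda_z)$ for some $\lambda_z$ on the segment from $\lambda$ to $\lambda'$.

Consider an $r$-chain of length $b$ from $x$ to such a point $z$, where $r\le\rho_*$. Lift it at the fixed parameter $\lambda$. Continue the lift from $(z,\lambda)$ to $(z,\lambda_z)$ in $N=\lceil\varepsilon(l_2/r)^{1/\alpha_2}\rceil$ equal parameter steps. The result is an $r$-chain. Its second part has length at most
$$l_2N^{1-\alpha_2}\varepsilon^{\alpha_2}\le \Phi(r):=l_2\varepsilon^{\alpha_2}+l_2^{1/\alpha_2}\varepsilon\,r^{1-1/\alpha_2}.$$
It ends in $K(z,\lambda_z)$, whose least element is $z$. By Lemma 3.4(c), we obtain an $r$-chain of length at most $lb+\Phi(r)$ from $x$ to a point $z'\in[x,x']$ with $d(z,z')\le2\omega(r)$.

*Step 4: Iteration.* Choose $t\in(0,1)$ with $lt^{-D}<1$ and $lt^{-1/\alpha_2}<1$. Fix $0<\rho\le\rho_*$ and $k\ge1$. By (P1), there is a $\rho t^k$-chain from $x$ to $x'$ of length at most $c(\rho t^k)^{-D}$.

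Apply Step 3 successively with $r=\rho t^{k-1},\dots,\rho t,\rho$. This is possible because these values increase. Using $\Phi(\rho t^j)\le t^{-j/\alpha_2}\Phi(\rho)$, we obtain
$$d(x,x')\le c\rho^{-D}(lt^{-D})^k+\Phi(\rho)\sum_{j\ge0}(lt^{-1/\alpha_2})^j+2\omega(\rho)\sum_{j\ge0}t^{j/\sigma}.$$
Letting $k\to\infty$ gives
$$d(x,x')\lesssim\varepsilon^{\alpha_2}+\varepsilon\rho^{1-1/\alpha_2}+\rho^{1/\sigma}.$$
Take $\rho=\rho_*\varepsilon^{\sigma\theta}$. Then (4) follows from (6) and $\theta\le\alpha_2$. ∎

**Theorem 3.6.** *Let $X\subset\mathbb R^n$, $n\ge2$, carry the metric of a norm, and assume* (H1)–(H5). *Suppose that one of the following conditions holds:*

(i) *$\alpha_1>1$;*

(ii) *$\alpha_1=1$, $l_1<1$ and $\sigma\le n/(n-1)$.*

*Then, for every $(\lambda,\mu)$, the problem has exactly one solution $x(\lambda)$. It is independent of $\mu$ and satisfies* (4).

*Proof.* Lemma 2.4 gives (P1) with $D=n$. Let $u\preceq a\preceq v$ and $d(u,v)\le\rho\le1$. By Lemma 3.4, the set $[u,a]$ is connected and has diameter at most $2\omega(\rho)$. Lemma 2.4 then gives
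$$\ell_\rho(u,a)\lesssim\rho^{\,1-n(1-1/\sigma)}.$$
In case (ii) the exponent is nonnegative, so (P2) holds. Apply Proposition 3.5. ∎

We turn to optimality. The following lemma builds a problem from an arc. We write $|\cdot|$ for the Euclidean norm.

**Lemma 3.7.** *Let $X\subset\mathbb R^n$ be a compact arc, ordered from one endpoint to the other, such that*
$$|u-a|^\sigma\le c\,|u-v|\quad\text{whenever }u\le a\le v.\tag{7}$$
*For $0<\gamma_2\le1$, the scalar bifunction*
$$F(x,y)=-\operatorname{dist}\big(y,\{v\in X:v\ge x\}\big)^{\gamma_2}$$
*vanishes on the diagonal and satisfies* (H2)–(H4) *with $\beta=\sigma\gamma_2$. Its order $\preceq$ is the order of the arc.*

*Proof.* The function $F(x,\cdot)$ is $1\cdot\gamma_2$-Hölder. It vanishes for $y\ge x$. For $y<x$, (7) gives $F(x,y)\le-c^{-\gamma_2}|x-y|^{\beta}$. ∎

**Theorem 3.8.** *Let $\sigma\ge1$ and $\alpha_2,\gamma_2\in(0,1]$. There is a scalar problem on an arc in $\mathbb R^2$, with $\Lambda=[0,1]$, that satisfies* (H1)–(H5) *with $l_1=0$ and $\beta=\sigma\gamma_2$, and whose unique solution obeys*
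$$|x(\lambda)-x(0)|\ge\lambda^\theta\quad\text{for all }\lambda\in[0,1].$$

*Proof.* Let $X$ be the arc
$$\Gamma(r)=\big(|r|,\operatorname{sgn}(r)|r|^\sigma\big),\qquad-1\le r\le1.$$
The map $\Gamma$ is Lipschitz, and its second coordinate increases by at least $2^{1-\sigma}(r'-r)^\sigma$ on $[r,r']$. So (7) holds. Take $F$ from Lemma 3.7, and put $K(\lambda)=\Gamma([-\lambda^\theta,1])$. The solution is $x(\lambda)=\Gamma(-\lambda^\theta)$, which gives the lower bound.

It remains to check (H1). For $\lambda<\lambda'$, we have $K(\lambda)\subset K(\lambda')$. A point $\Gamma(r)$ of $K(\lambda')\setminus K(\lambda)$ is at distance
$$\lesssim\lambda'^{\,\theta}-\lambda^\theta\le\lambda'^{\,\theta-1}(\lambda'-\lambda)$$
from $\Gamma(-\lambda^\theta)$. It is also within $2\lambda'^{\,\sigma\theta}$ of its mirror image $\Gamma(-r)\in K(\lambda)$. Take the geometric mean of these bounds with weights $\alpha_2$ and $1-\alpha_2$. By (3),
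$$\operatorname{dist}(\Gamma(r),K(\lambda))\lesssim\lambda'^{\,(\theta-1)\alpha_2+\sigma\theta(1-\alpha_2)}(\lambda'-\lambda)^{\alpha_2}=(\lambda'-\lambda)^{\alpha_2}.\qquad∎$$

Since $l_1=0$, the exponent $\alpha_1$ is arbitrary in this example. So $\theta$ is optimal in both Theorem 3.2 and Theorem 3.6.

The next construction rests on the fact that an affine contraction of a half-line also fixes its point at infinity. We fold the half-line into a bounded set and place a second strand close to it. The second strand makes the constraint map a contraction in the Euclidean metric.

**Theorem 3.9.** *Let $n\ge2$, $\sigma>n/(n-1)$, $0<\gamma_2\le1$ and $l_1>0$. There is a scalar problem without parameters, on an arc $X\subset\mathbb R^n$, that satisfies* (H1)–(H5) *with $\alpha_1=1$, the given $l_1$, and $\beta=\sigma\gamma_2$, and that has exactly two solutions.*

*Proof.* The construction starts from an integer $N\ge3$, a number $D$ with
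$$(D-1)(\sigma-1)>1,\tag{8}$$
and self-avoiding nearest-neighbor paths $\pi_k$ in $\{0,\dots,N^k-1\}^n$, $k\ge1$. Each $\pi_k$ must have $N^{kD}$ vertices and join the origin to the opposite corner.

Here we take $N=3$, $D=n$, and the serpentine path through all vertices. It is defined by induction on the dimension, traversing successive layers alternately forward and backward. It ends at the opposite corner because the number of layers is odd.

By (8), we can choose $\tau\in(1,\sigma)$ with $b:=(D-1)(\tau-1)-1>0$. For $s>0$, put
$$R(s)=s^{-1/b},\qquad p(s)=R(s)^\tau,\qquad w(s)=R(s)^\sigma.$$
Then $w(s)/p(s)\to0$ as $s\to\infty$.

*Step 1: A folded half-line.* For $j\ge1$, let $Q_j=[2^{-j-1},2^{-j}]^n$. Let $k_j$ be the least positive integer with $N^{k_j}\ge2^{j(\tau-1)}$. Place a scaled copy of $\pi_{k_j}$ in $Q_j$, running from $2^{-j}(1,\dots,1)$ to $2^{-j-1}(1,\dots,1)$. Its edges have length $p_j\asymp2^{-j\tau}$, and its total length is $\asymp2^{j(\tau-1)D}p_j\asymp2^{jb}$.

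These copies form a simple polygonal ray that converges to $0$. Consecutive edges have comparable lengths, and they either continue straight or meet at a right angle. An edge in $Q_j$ is at distance $\gtrsim p_j$ from every later edge not adjacent to it. Indeed:

- within $Q_j$, disjoint lattice edges are at least $p_j$ apart;
- $Q_j$ and $Q_{j+1}$ lie in opposite orthants at their common corner, and one of the two edges is at distance $\gtrsim p_j$ from that corner;
- all later cubes are at least $2^{-j-2}$ away from $Q_j$.

So a point of the ray in $Q_j$ and a later point at arclength distance $t$ are at Euclidean distance $\gtrsim\min\{t,p_j\}$.

Replace each right-angle corner in $Q_j$ by a tangent quarter circle of radius $\delta p_j$, using either index at a shared corner. For a small fixed $\delta>0$, the last estimate persists. To see this, fix a small $c_0>0$ independent of $\delta$. A subarc of length $t\le c_0p_j$ meets at most one quarter circle, so its chord is at least $t/\sqrt2$. For longer subarcs, the original chord is $\gtrsim p_j$, and rounding moves its endpoints by only $O(\delta p_j)$.

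Parametrize the rounded ray by arclength as $A:[1,\infty)\to\mathbb R^n$. On the part coming from $Q_j$, we have $s\asymp2^{jb}$, hence $R(s)\asymp2^{-j}$ and $p(s)\asymp p_j$. The curve is $C^1$ and piecewise smooth, and
$$|A(s)|\lesssim R(s),\qquad|A''(s)|\lesssim\frac1{p(s)},\qquad|A(s)-A(s')|\gtrsim\min\{s'-s,p(s)\}\quad(s\le s').\tag{9}$$

*Step 2: Two strands.* Choose a continuous unit normal $\nu(s)$ that is constant on straight pieces and rotates with the tangent on quarter circles. Then $|\nu'|\le|A''|$, so $|(w\nu)'|\to0$ as $s\to\infty$. Define
$$P_\pm(s)=A(s)\pm w(s)\nu(s),\qquad P_\pm(\infty)=0.$$
We claim that there is $c_1>0$ such that, for all large finite $s$, all $s'\in[s,\infty]$ and all signs $i,i'$,
$$\begin{aligned}|P_i(s)-P_i(s')|&\le2(s'-s),\\ |P_i(s)-P_{i'}(s')|&\ge c_1\min\{s'-s,p(s)\},\\ |P_i(s)-P_{i'}(s')|&\ge c_1w(s)\quad\text{if }i\ne i'.\end{aligned}\tag{10}$$

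The first inequality follows from $|P_i'|\le2$. For the others, let $t=s'-s<\infty$. If $t\ge\sqrt{w(s)p(s)}$, then $w(s)=o(\min\{t,p(s)\})$ as $s\to\infty$, and both follow from (9). If $t<\sqrt{w(s)p(s)}$, then $A'$ varies by $o(1)$ on $[s,s']$. Identifying the signs with $\pm1$, we get
$$P_{i'}(s')-P_i(s)=tA'(s)+(i'-i)w(s)\nu(s)+o(t),$$
uniformly as $s\to\infty$. The first two terms on the right are orthogonal, and both inequalities follow. The case $s'=\infty$ follows by taking limits.

For a large $s_0$, put
$$X=\{P_\pm(s):s_0\le s\le\infty\}.$$
By (10), $X$ is an arc. Order it from $P_-(s_0)$ along $P_-$ to $0$, and then back along $P_+$ to $P_+(s_0)$.

We verify (7). Take distinct points $P_i(s)$ and $P_{i'}(s')$ with $s\le s'$. The subarc between them has diameter $\lesssim R(s)$. If $i\ne i'$ or $s'-s\ge w(s)$, their distance is at least $c_1w(s)=c_1R(s)^\sigma$. Otherwise the subarc has diameter at most $2(s'-s)\le2$, and their distance is at least $c_1(s'-s)$. So (7) holds in both cases. Take $F$ from Lemma 3.7.

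*Step 3: The constraint map.* Fix $\eta\in(0,1)$ with $2\eta\le c_1l_1$. Since $c_1$ does not depend on $s_0$, we may take $s_0$ so large that
$$w(\eta s)=\eta^{-\sigma/b}w(s)\le\eta\,p(s)\quad\text{for }s\ge s_0.$$
Put $\varphi(s)=s_0+\eta(s-s_0)$ and $\varphi(\infty)=\infty$, and define
$$K(P_\pm(s))=\{y\in X:y\ge P_-(\varphi(s))\}.$$
Every value of $K$ is a closed subarc containing the whole strand $P_+$.

Let $x=P_i(s)$ and $x'=P_{i'}(s')$ with $s\le s'$. Then $K(x')\subset K(x)$. A point of $K(x)\setminus K(x')$ has the form $P_-(r)$ with $\varphi(s)\le r<\varphi(s')$. It is within $2\eta(s'-s)$ of $P_-(\varphi(s'))\in K(x')$. Since $\varphi(s)\ge\eta s$, it is also within $2w(r)\le2\eta p(s)$ of $P_+(r)\in K(x')$. By (10), its distance from $K(x')$ is at most
$$2\eta\min\{s'-s,p(s)\}\le l_1|x-x'|.$$
This proves (H1).

Finally, $x=\min K(x)$ holds exactly when $x=P_-(s)$ and $\varphi(s)=s$. This means $s=s_0$ or $s=\infty$. The solutions are therefore $P_-(s_0)$ and $0$. ∎

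**Remark 3.10.** Above the threshold, continuity of the solution set can fail as well. Given $\alpha_2<1$, choose $\tau$ so that $b$ is small enough to satisfy $(1-\alpha_2)\sigma/b\ge2$. For $\lambda\in[0,1]$, put
$$K_1(\lambda)=\{y:y\ge P_-(s_0/\lambda)\},\qquad s_0/0=\infty.$$
For $\lambda<\lambda'$, the two comparisons of Step 3 bound the Hausdorff distance between these sets by a constant times
$$\min\{\lambda'^{-2}(\lambda'-\lambda),\lambda'^{\,\sigma/b}\}\le(\lambda'-\lambda)^{\alpha_2}.$$
(When $\lambda<\lambda'/2$, the second comparison suffices.) So $K(x)\cup K_1(\lambda)$ satisfies (H1). Its solution set is $\{P_-(s_0)\}$ for $\lambda>0$ and $\{P_-(s_0),0\}$ for $\lambda=0$. Hence it is not lower semicontinuous at $0$.

The following scalar examples show the role of the other assumptions.

**Example 3.11.** (i) *Quasimonotonicity is needed.* Let $\sigma>1$, give $X=[0,1]^2$ the maximum norm, and put
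$$F(x,y)=y_2-x_2-\|x-y\|^\sigma,\qquad G(t)=\{(s,|s^\sigma-t|):0\le s\le1\}\quad(0\le t\le1).$$
Both maps are Lipschitz, and $G$ has constant $1$. Also $F(x,y)+F(y,x)=-2\|x-y\|^\sigma$. So $F$ is strongly monotone in the sense of [11, Definition 3.4(A)] and satisfies (H3) with $\beta=\sigma$.

For $x=(t^{1/\sigma},0)$ and $y\in G(t)$, we have $\|x-y\|^\sigma\le y_2$. Thus $x$ is the unique equilibrium on $G(t)$. The constraint $K=G(\lambda^{\alpha_2})$ gives exactly the exponent $\alpha_2/\sigma$ of (2). The constraint $K(x)=G(l_1x_1)$, $0<l_1<1$, gives two solutions, with $x_1=0$ and $x_1=l_1^{1/(\sigma-1)}$.

(ii) *Connectedness is needed.* Let $1\le\alpha_1<\sigma$, and let $r>0$ be small. Let $X$ consist of $a=(0,0)$, $b=(r,r^\sigma)$ and $e=(0,2r^\sigma)$, with the maximum norm. Put $F(x,y)=y_2-x_2$, $K(a)=K(e)=X$ and $K(b)=\{b,e\}$. Then (H1)–(H4) hold with $\beta=\sigma$, $h=m_2=\gamma_2=1$ and $l_1=2r^{\sigma-\alpha_1}$. Both $a$ and $b$ are solutions.

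(iii) *The conditions on $\alpha_1$ and $l_1$ are needed.* Take $X=[0,1]$ and $F$ from Lemma 3.7. The constraint $K(x)=\{x\}$ gives several solutions, and so does $K(x)=\{l_1x^{\alpha_1}\}$ with $0<l_1,\alpha_1<1$.

## 4 Applications

The applications in [11] use the condition
$$h\,d(x,y)^\beta\le d\big(\psi(x,y,\mu),\mathbb R_+\big)+d\big(\psi(y,x,\mu),\mathbb R_+\big)\quad(x\ne y).\tag{11}$$
For single-valued $F$, it implies (H3): if $\psi(x,y,\mu)\ge0$, then $\psi(y,x,\mu)\le-h\,d(x,y)^\beta$.

### 4.1 Quasi-variational inequalities

Let $X$ be a bounded subset of a normed space $Z$. Let $T$ be a bounded map from $X\times M$ to the bounded linear operators $Z\to Y$, Hölder in $\mu$ uniformly in $x$. Then $F(x,y,\mu)=T(x,\mu)(y-x)$ satisfies (H2) with $\gamma_2=1$.

**Corollary 4.1.** *Suppose that* (11) *holds with $\beta\ge1$, and that*
$$\|T(x,\mu)-T(y,\mu)\|\le k\|x-y\|^{\beta-1}\quad(x\neq y),\qquad Lk<h.$$
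*Then* (H3) *and* (H4) *hold. So, under their remaining assumptions, Theorems 3.2 and 3.6 apply with $\sigma=\beta$. The exponent $\theta$ is optimal even for constant $T$.*

*Proof.* By Lemma 2.1,
$$\psi(x,y,\mu)+\psi(y,x,\mu)\ge\xi_q\big((T(x,\mu)-T(y,\mu))(y-x)\big)>-h\|x-y\|^\beta.$$
By (11), the two terms on the left cannot both be negative. This is (H4). For optimality, use $X$ and $K$ from Theorem 3.8 with $T=(0,1)$. ∎

### 4.2 Quasi-optimization problems

Let $F(x,y,\mu)=g(y,\mu)-g(x,\mu)$, where $g:X\times M\to Y$. Since $\xi_q(z)+\xi_q(-z)\ge0$, condition (H4) is automatic, and (H3) is equivalent to (11). Under (H2) and (H3), $x\prec y$ implies
$$g(y,\mu)-g(x,\mu)\in h\,d(x,y)^\beta q+C.\tag{12}$$
So the solutions are the points $x\in K(x,\lambda)$ at which $g(\cdot,\mu)$ attains its least value on $K(x,\lambda)$ in the order of $C$. This is problem (PQOP) of [11].

**Theorem 4.2.** *Let $X$ be a compact connected metric space, and let $K$ have closed values. Assume* (H1), (H2) *and* (11). *Suppose either that $\alpha_1>1$, or that $\alpha_1=1$, $l_1<1$ and $\beta\le1+\gamma_2$. Then* (PQOP) *has exactly one solution $x(\lambda)$ for every $(\lambda,\mu)$. It is independent of $\mu$ and satisfies* (4).

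*Proof.* Fix $\mu$, and put $G=\xi_q\circ g(\cdot,\mu)$. By (12), Lemma 2.1 and (H2),
$$h\,d(u,v)^\beta\le G(v)-G(u)\le Lm_2\,d(u,v)^{\gamma_2}\quad\text{for }u\preceq v.$$
Let $u\preceq a$. Since $X$ is connected, $G$ takes every value in $[G(u),G(a)]$. Divide this interval into pieces of length at most $h\rho^\beta$. The preimages of the division points form a $\rho$-chain from $u$ to $a$ with at most
$$1+\frac{G(a)-G(u)}{h\rho^\beta}$$
steps. This gives (P1) with $D=\beta$. If also $a\preceq v$ and $d(u,v)\le\rho$, then
$$\ell_\rho(u,a)\le\rho+\frac{Lm_2}{h}\,\rho^{1+\gamma_2-\beta}.$$
So (P2) holds when $\beta\le1+\gamma_2$. Apply Proposition 3.5. ∎

**Theorem 4.3.** *Let $0<\gamma_2\le1\le\beta$. The following examples exist among scalar problems* (PQOP) *on compact arcs in $\mathbb R^2$ that have closed-valued constraints and satisfy* (H1), (H2) *and* (11).

(a) *For each $\alpha_2\in(0,1]$, a problem with $l_1=0$ whose solution satisfies $|x(\lambda)-x(0)|\ge\lambda^\theta$ on $[0,1]$.*

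(b) *If $\beta>1+\gamma_2$, then for each $l_1>0$, a problem with $\alpha_1=1$ and exactly two solutions.*

*Proof.* We use the arcs and constraints of Theorems 3.8 and 3.9 with $\sigma=\beta/\gamma_2$. It suffices to find a function $g$ that increases along the arc and satisfies
$$|x-y|^\beta\lesssim|g(x)-g(y)|\lesssim|x-y|^{\gamma_2}.\tag{13}$$

(a) Take $g(x)=\operatorname{sgn}(x_2)|x_2|^{\gamma_2}$. This function is $\gamma_2$-Hölder. Since $g(\Gamma(r))=\operatorname{sgn}(r)|r|^\beta$ and $\Gamma$ is Lipschitz, the lower bound in (13) also holds.

(b) We repeat the construction of Theorem 3.9 with $n=2$ and different lattice paths.

*Step 1: The paths.* Let $m\le N$ be odd positive integers, with $N\ge3$. Let $\pi_1$ start at $(0,0)$, run in serpentine order through the bottom $m$ rows of $\{0,\dots,N-1\}^2$, and then go up the last column. It has $mN+N-m=:N^D$ vertices.

The resulting values of $D$ are dense in $[1,2]$. Since $\beta>1+\gamma_2\ge2\gamma_2$, we can choose $m$ and $N$ so that
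$$\frac{\sigma}{\sigma-1}=\frac{\beta}{\beta-\gamma_2}<D<\min\{\beta,2\}.$$
In particular, (8) holds.

To obtain $\pi_{k+1}$, replace each vertex $(i,j)$ of $\pi_1$ by a copy of $\pi_k$ in the corresponding block. Reflect the first coordinate of the copy if $j$ is odd, and the second if $i$ is odd. The path $\pi_1$ moves right only in even rows, left only in odd rows, and up only in even columns. Hence the last vertex of each copy is adjacent to the first vertex of the next.

Thus $\pi_k$ is self-avoiding, joins opposite corners, and has $N^{kD}$ vertices. For each $e\le k$, its successive groups of $N^{eD}$ vertices lie in squares of side $N^e$. So a subpath of length $t$ has diameter $\lesssim t^{1/D}$.

*Step 2: A modulus for the strands.* Build $X$ and $K$ from these paths as in Theorem 3.9. For $s\le s'$ and $t=s'-s$, we claim that
$$|P_i(s)-P_i(s')|\lesssim R(s)\min\{t/s,1\}^{1/D}.\tag{14}$$
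For $t\ge s$, this follows from $|P_i|\lesssim R$. For $t<s$, the right side equals $p(s)(t/p(s))^{1/D}$, because $1+b/D=\tau(1-1/D)$.

If $t\le p(s)$, the claim now follows from the first line of (10). If $p(s)<t<s$, the subarc comes from a bounded number of cubes, whose meshes are comparable to $p(s)$. We apply the diameter bound of Step 1 in each of them. The rounding and the normal displacement add only $O(p(s))$. This proves (14).

*Step 3: The objective.* Put
$$g(P_\pm(s))=\pm R(s)^\beta=\pm w(s)^{\gamma_2},\qquad g(0)=0.$$
This function increases along $X$. Let $x=P_i(s)$ and $y=P_{i'}(s')$ be distinct, with $s\le s'$ and $t=s'-s$.

If $i\ne i'$, then $|g(x)-g(y)|\asymp R(s)^\beta=w(s)^{\gamma_2}$, while $w(s)\lesssim|x-y|\lesssim R(s)$. This gives (13).

If $i=i'$, then $|g(x)-g(y)|\asymp R(s)^\beta\min\{t/s,1\}$. The lower bound in (13) follows from (14) and $\beta\ge D$. For the upper bound, (10) gives
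$$|g(x)-g(y)|\lesssim w(s)^{\gamma_2}\min\{t,1\}\le\min\{t,w(s)\}^{\gamma_2}\lesssim|x-y|^{\gamma_2}.\qquad∎$$

## 5 Conclusions

For the quasimonotone, strongly pseudomonotone problems of [10, 11], with convex $\Lambda$, connected $M$ and $\alpha_2\le1\le\sigma$, the solution is independent of $\mu$ and has exponent $\alpha_2/(\alpha_2+\sigma(1-\alpha_2))$ in $\lambda$. For single-valued problems on compact connected sets with closed-valued contractive constraints, uniqueness and this exponent persist up to $\beta=n\gamma_2/(n-1)$ in $\mathbb R^n$, and up to $\beta=1+\gamma_2$ for quasi-optimization. The endpoints are included. For $\gamma_2\le1$, neither the exponent nor the thresholds can be increased. We have not determined the thresholds for $\gamma_2>1$ or for general set-valued $F$.
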